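# Fast Clustering without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for metric $k$-median inspect a nearly linear number of distances. We ask how many distances are needed if they satisfy the triangle inequality but are not symmetric. For every fixed $k$ and every number of allowed extra centers, we answer this up to logarithmic factors. With exactly $k\ge2$ centers the answer is $\tilde\Theta(n^{3/2})$. With $\ell$ centers, $k\le\ell\le 2k-2$, it is $\tilde\Theta(n^{1+1/(2h)})$, where $h=\lfloor (k-1)/(2k-1-\ell)\rfloor$. It becomes nearly linear exactly at $\ell=2k-1$. The algorithms achieve approximation factor $1+\epsilon$, and the lower bounds hold for every constant factor. We also show that a weighted sample preserving all $k$-median costs has worst-case size $\tilde\Theta(n^{k/(k+1)})$. Our algorithms get around this bound by applying iterative sampling to the set of all solutions.

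## 1 Introduction

A large data set has too many pairs of points for a clustering algorithm to examine them all. The MapReduce algorithm of Ene, Im and Moseley [9] avoids doing so with a procedure called Iterative-Sample. It draws a few points, discards the points that they represent well, and repeats. The resulting sample is weighted and clustered on one machine. Only distances involving sampled points are ever used.

The authors of [9] remark that the triangle inequality is the only property of the distances that their algorithms need. Read literally, this would cover travel times and shortest paths in directed graphs. Their analysis, however, also uses symmetry. It connects a sampled point to an unsampled one through an optimal center, and one of the two steps is taken backwards. Without symmetry, a single point may be close to everything while no other point is close to anything, and a random sample will miss that point. In this paper we determine what the triangle inequality achieves on its own.

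**Problems:** We are given a set $V$ of $n$ points and a *quasi-metric* $d$. This is a nonnegative function with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. For nonempty $S\subseteq V$, let
$$d(S,x)=\min_{s\in S}d(s,x),\qquad \mathrm{cost}(S)=\sum_{x\in V}d(S,x).$$
Let $\mathrm{OPT}$ be the least cost of a set of $k$ points. An *$(\alpha,\ell)$-solution* is a set of at most $\ell$ points with cost at most $\alpha\,\mathrm{OPT}$. An *$\alpha$-coreset* is a weight function $w\ge0$ such that
$$\mathrm{cost}(S)\le\sum_x w(x)d(S,x)\le\alpha\,\mathrm{cost}(S)\qquad\text{whenever }1\le|S|\le k.$$
Its size is the number of points of positive weight.

**Input Representation:** A *query* returns one value $d(x,y)$. As in [9], distances have $O(\log n)$ bits, and we take them to be integers. The notation $\tilde O$ hides factors polynomial in $k$, $1/\epsilon$ and $\log n$. An event holds with high probability (w.h.p.) if it fails with probability $O(1/n)$.

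**Contributions:** For $k\le\ell\le2k-2$, define
$$h=\left\lfloor\frac{k-1}{2k-1-\ell}\right\rfloor,\qquad\gamma=\frac1{2h}.$$
For $\ell=2k-1$, define $\gamma=0$.

**Theorem 1.1.** *For all $k\le\ell\le2k-1$ and $0<\epsilon<1$, there is a randomized algorithm that makes $\tilde O(n^{1+\gamma})$ queries and w.h.p. returns a $(1+\epsilon,\ell)$-solution.*

**Theorem 1.2.** *Fix $k\le\ell\le2k-1$ and $\alpha\ge1$. Every randomized algorithm that returns an $(\alpha,\ell)$-solution with probability at least $1/2$ makes $\Omega(n^{1+\gamma})$ queries in the worst case.*

The optimal exponent $1+\gamma$ equals $3/2$ for $k\le\ell<\lfloor3k/2\rfloor$ and then falls in steps. Its first values are as follows.

| | $\ell=k$ | $k+1$ | $k+2$ | $k+3$ | $k+4$ |
|---|---|---|---|---|---|
| $k=1$ | 1 | | | | |
| $k=2$ | 3/2 | 1 | | | |
| $k=3$ | 3/2 | 5/4 | 1 | | |
| $k=4$ | 3/2 | 3/2 | 7/6 | 1 | |
| $k=5$ | 3/2 | 3/2 | 5/4 | 9/8 | 1 |

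We also determine how large a weighted sample has to be.

**Theorem 1.3.** *Every quasi-metric has a $(1+\epsilon)$-coreset of size $O(\epsilon^{-2}k\,n^{k/(k+1)}\log n)$. For fixed $k$ and $\alpha$, there are quasi-metrics in which every $\alpha$-coreset has size $\Omega(n^{k/(k+1)})$.*

Theorem 1.1 saves distance evaluations, and its running time is $n^{O(k)}\mathrm{poly}(1/\epsilon)$. Time polynomial in $k$ is not to be expected, since the problem encodes set cover [3]. For $\ell=k$, the algorithm runs in a constant number of MapReduce rounds (Section 3.4).

**Adapting Existing Algorithms:** In a metric, one can build a coreset of size $\tilde O(1)$ [6, 10], read all distances to it, and try every solution. This gives a $(1+\epsilon,k)$-solution with $\tilde O(n)$ queries. By Theorem 1.3, the same plan in a quasi-metric reads $\Omega(n^{2-1/(k+1)})$ distances even if the coreset is supplied for free. Theorem 1.1 is polynomially better for every fixed $k$.

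**Related Work:** Sampling algorithms for metric $k$-median were developed by Indyk [13], Mettu and Plaxton [18], and Thorup [21], on whose sampler [9] builds. Cohen et al. [8] and Chechik, Cohen and Kaplan [5] estimate the costs of all single centers in a metric from $\tilde O(n)$ distances. In directed graphs, their guarantees concern round-trip distances, which are symmetric. For arbitrary distances there are bicriteria algorithms [16] and streaming algorithms [4], and there are sampling algorithms for particular divergences [2]. The approximability of asymmetric $k$-center is $\Theta(\log^*n)$ [20, 7]. For asymmetric $k$-median, we know of no earlier subquadratic query bound or superlinear lower bound for fixed $k$.

Several of our tools are borrowed. The sample-and-discard loop follows [9, 18, 21], and shrinking a set of candidate solutions by a constant factor is the halving method [17]. Our estimator combines pivots with sampling as in [8], in the telescoping form of multilevel Monte Carlo [12]. Lemma 3.1 is related to the use of small incoming neighborhoods for directed radius in [1]. Theorem 1.3 combines sensitivity sampling [15, 10] with representative families [19].

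### 1.1 Query Model Overview

The *row* of $c$ is $d(c,\cdot)$, and the *column* of $x$ is $d(\cdot,x)$. Without the triangle inequality, each row could hide one huge entry, and even $k=1$ would require $\Omega(n^2)$ queries. We use the inequality in the form
$$d(A,x)\le\max_{b\in B}d(A,b)+d(B,x).\tag{1}$$
Candidate centers are also points to be served. So a cheap solution $A$ is close to the centers of most other solutions $B$, and (1) transfers information between them.

## 2 Algorithms

The algorithm guesses a value $Z$ for $\mathrm{OPT}$. It first assigns to every cheap solution $S$ a reference solution whose rows are known. It then adds a few centers of the reference to $S$, chosen so that the cost of the enlarged set can be estimated from few queries. Finally, it returns the enlarged set with the least estimate. Throughout, let
$$\sigma=n^\gamma,\qquad\tau=Z/\sqrt n.$$
Propositions 2.1, 2.3 and 2.4 are proved in Section 3.

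### 2.1 Sampling Solutions

Let $N=k^2+\lceil\log_2n\rceil+1$ and $K=18N$. Each iteration below defines a *radius* $\rho(c)$ for every point $c$. The radii give each $k$-set one of at most $N$ *types*, specified in Section 2.2.

A set $S$ *accepts* a set $P$ if $d(S,p)\le\rho(p)$ for all $p\in P$. Otherwise it *rejects* $P$. Two sets *match* if they have the same type and accept each other.

**Algorithm 1: Solution-Sample$(Z)$**

1. Let $R$ be the family of all $k$-subsets of $V$. Repeat steps 2–5 until $R$ is empty.
2. For each $c\in V$, let $\nu(c)$ be the fraction of sets in $R$ that contain $c$. Set $\rho(c)=KZ\,2^j/n$, where $j\ge0$ is the least integer with $2^j/n\ge\nu(c)$.
3. Draw $M=\Theta(Kk\log n)$ sets from $R$, uniformly and independently. Query the rows and columns of their points.
4. Remove from $R$ every set that rejects more than $2M/K$ of the draws.
5. For every remaining $S$ that matches a drawn set $P$, record one such pair $(P,\rho)$ as the *reference* of $S$, and remove $S$ from $R$.

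Steps 4 and 5 need no further queries. Since $\sum_c\nu(c)=k$, we have
$$\rho(c)\ge Z/n,\qquad\sum_c\rho(c)\le(2k+1)KZ=\tilde O(Z).\tag{2}$$

**Proposition 2.1.** *W.h.p., Solution-Sample ends after $O(k\log n)$ iterations, and every $k$-set of cost at most $Z$ receives a reference. In particular, it makes $\tilde O(n)$ queries and uses $\tilde O(1)$ distinct references.*

### 2.2 Adding Centers

We now define the type of a $k$-set $S$, together with a *cutoff* $t$.

- Suppose $\ell=2k-1$. Then both the type and the cutoff are $\max_{s\in S}\rho(s)$.
- Suppose $\ell\le2k-2$. Let $t_\beta=\tau\sigma^{-\beta}$ for $0\le\beta\le h$, so that $t_h=Z/n$. Band 1 consists of the points with $\rho(c)\ge t_1$. For $2\le\beta\le h$, band $\beta$ consists of those with $t_\beta\le\rho(c)<t_{\beta-1}$. Let $\beta$ be the first band containing the largest number of points of $S$, and let $a$ be the number of points of $S$ in earlier bands. The type is $(\beta,a)$ and the cutoff is $t=t_{\beta-1}$. If $\beta=1$, we call $S$ *top-heavy*.

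In either case there are at most $N$ types.

Let $S$ have reference $(P,\rho)$. For each $s\in S$, choose $\pi(s)\in P$ with $d(\pi(s),s)\le\rho(s)$. The *completion* of $S$ is
$$T(S)=S\ \cup\ \{\pi(s):s\in S,\ \sigma\rho(s)<t\}\ \cup\ \{p\in P:\rho(p)>t\},\tag{3}$$
where the last set is omitted if $S$ is top-heavy.

**Proposition 2.2.** *We have $|T(S)|\le\ell$. Moreover, let $\theta>0$, and suppose that $\theta<t$ or that $S$ is not top-heavy. Then for every $x$, the value $d(T(S),x)$ can be computed within additive error $\theta$ from the entries*
$$d(c,x)\quad\text{with }c\in P\text{ or }\sigma\rho(c)>\theta.$$

*Proof.* Write $T=T(S)$. If $\ell=2k-1$, the second set in (3) has at most $k-1$ points. The third is empty, because $P$ has the same type as $S$.

Otherwise, the second set has at most one point for each point of $S$ in a band after $\beta$. The third lies in the bands before $\beta$, so it has at most $a$ points. Band $\beta$ contains at least $\lceil k/h\rceil$ points of $S$, and hence $|T|\le2k-\lceil k/h\rceil$. Since $h(2k-1-\ell)<k$, this is at most $\ell$.

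For the second claim, let $S_\theta=\{s\in S:\sigma\rho(s)>\theta\}$ and
$$G=\begin{cases}S_\theta\cup(T\cap P)&\text{if }\theta<t,\\ S_\theta\cup P&\text{if }\theta\ge t.\end{cases}$$
The listed entries determine $d(G,x)$. A point $s\in T\setminus G$ lies in $S\setminus S_\theta$. In both cases $\pi(s)\in G$, so $d(G,s)\le\rho(s)\le\theta$. A point $p\in G\setminus T$ can exist only if $\theta\ge t$. Then $S$ is not top-heavy, so (3) gives $\rho(p)\le t$, and $d(T,p)\le d(S,p)\le\theta$. Applying (1) in both directions gives $|d(G,x)-d(T,x)|\le\theta$. ∎

### 2.3 The Clustering Algorithm

Proposition 2.2 leaves out top-heavy sets at scales $\theta\ge\tau$. These are handled by a subroutine called Sketch. For $C\subseteq V$, call a nonempty set $G\subseteq C$ *tame* if $|G|\le2k$ and
$$|\{y\in C:d(G,y)>2\theta\}|\le Z/\theta\qquad\text{for all }\theta\in[\tau,Z].$$

**Proposition 2.3.** *W.h.p., Sketch$(C)$ makes $\tilde O(|C|\sqrt n)$ queries and returns a family $\mathcal G$ that contains all tame sets and has the following property. Given $x\in V$ and $\theta\in[\tau,Z]$, a deterministic procedure makes $O(kZ/\theta)$ queries and returns, for all $G\in\mathcal G$ at once, a value in $[d(G,x)-16\theta,\ d(G,x)]$.*

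The last subroutine, Estimate, combines coarse values at many points with fine values at few points. Let $L=\lceil\log_2(64n/\epsilon)\rceil$, and let $\theta_i=2^{-i}Z$ for $0\le i\le L$.

**Proposition 2.4.** *There are random sets $X_0,\dots,X_L\subseteq V$, with $|X_i|=\tilde O(n\theta_i/Z)$ w.h.p., for which the following holds. Fix functions $f\ge0$ and $f_0,\dots,f_L$ on $V$ with $|f_i-f|\le16\theta_i$, and let $\Phi=\sum_xf(x)$. From the values of each $f_i$ on $X_i$, Estimate computes $\Phi$ within additive error $\epsilon(\Phi+Z)$, with failure probability at most $n^{-10k}$.*

**Algorithm 2: Asymmetric-kMedian$(Z)$**

1. Run Solution-Sample$(Z)$. The *candidates* are the sets that receive a reference.
2. For each reference $(P,\rho)$, let $C=P\cup\{c:\sigma\rho(c)\ge\tau\}$ and compute $\mathcal G=\text{Sketch}(C)$. Discard each top-heavy candidate $S$ with this reference for which $T(S)\cap C\notin\mathcal G$.
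3. Draw $X_0,\dots,X_L$.
4. For each reference, each $i$ and each $x\in X_i$, query the entries listed in Proposition 2.2 for $\theta=\theta_i$. If $\theta_i\ge\tau$, also run the procedure of Proposition 2.3 on $(x,\theta_i)$.
5. Use Estimate to approximate $\mathrm{cost}(T(S))$ for every remaining candidate $S$. Return the completion with the least estimate, if there is one.

We run Algorithm 2 for $Z=1,2,4,\dots$, up to an upper bound $n^{O(1)}$ on all costs. We evaluate each returned set by reading its rows, and output the best one.

## 3 Analysis

The constants in all sample sizes are chosen large enough to allow union bounds over the subsets of at most $2k$ points, the iterations, the references and the guesses $Z$.

### 3.1 Subroutine: Solution-Sample

*Proof of Proposition 2.1.* Consider one iteration, and let $R$ be the family at its start. Suppose $\mathrm{cost}(S)\le Z$. If $d(S,c)>\rho(c)$, then $\nu(c)<d(S,c)/(KZ)$. The fraction of $R$ that $S$ rejects is therefore at most
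$$\sum_{c:\,d(S,c)>\rho(c)}\nu(c)\le\frac{\mathrm{cost}(S)}{KZ}\le\frac1K.\tag{4}$$

By the Chernoff bound, each of the following fails for a given $S\in R$ with probability $e^{-\Omega(M/K)}$. We may thus assume that they always hold.

- If $S$ rejects at most a $1/K$ fraction of $R$, it survives step 4.
- If $S$ rejects more than a $4/K$ fraction of $R$, it is removed in step 4.
- If $S$ matches at least a $1/K$ fraction of $R$, it matches a drawn set.

By (4), a set of cost at most $Z$ can leave $R$ only by receiving a reference.

Let $A$ consist of the sets of one type that survive the whole iteration. Each member of $A$ rejects at most $4|R|/K$ sets and matches at most $|R|/K$. In every ordered pair from $A$, either one set rejects the other or the two match. Hence
$$|A|^2\le2|A|\cdot\frac{4|R|}K+|A|\cdot\frac{|R|}K,$$
so $|A|\le9|R|/K$. Summing over the types, at most $9N|R|/K=|R|/2$ sets survive. Initially $|R|\le n^k$, which gives the bound on the number of iterations. ∎

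### 3.2 Subroutine: Sketch

We first show how to approximate one column for a whole family of solutions.

**Lemma 3.1.** *Let $\mathcal F$ be a known nonempty family of nonempty subsets of $C$, each of size at most $2k$. Suppose that every $G\in\mathcal F$ has at most $q$ points $y\in C$ with $d(G,y)>\delta$. Let $x\in V$.*

*(a) With at most $2k(q+1)$ queries, we can find a set $G_x\in\mathcal F$ and the value $r=d(G_x,x)$ such that $d(G,x)\le r+\delta$ for all $G\in\mathcal F$.*

*(b) Suppose we also know a set $F\subseteq C$ such that $d(G_x,y)\le\delta'$ for all $y\in C\setminus F$. Then $|F|$ more queries give, for every $G\in\mathcal F$, a value in $[d(G,x)-\delta-\delta',\ d(G,x)]$.*

*Proof.* (a) Start with $A=\emptyset$. While $|A|\le q$ and some $G\in\mathcal F$ is disjoint from $A$, query $d(c,x)$ for all $c\in G$, and add a minimizer to $A$. Each iteration adds a new point, so there are at most $q+1$ iterations. Let $G_x$ be the tested set with the largest value $r=d(G_x,x)$. Then $d(a,x)\le r$ for all $a\in A$.

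At the end, either every $G\in\mathcal F$ meets $A$, or $|A|>q$. In both cases, every $G\in\mathcal F$ has $d(G,a)\le\delta$ for some $a\in A$. Thus $d(G,x)\le\delta+r$.

(b) Set $b(c)=d(c,x)$ for $c\in F$, and $b(c)=r-\delta'$ for $c\in C\setminus F$. In the second case, $r\le d(G_x,c)+d(c,x)\le\delta'+d(c,x)$. So $b(c)\le d(c,x)$ for every $c\in C$.

Return $\min_{c\in G}b(c)$, which is at most $d(G,x)$. If the minimum is attained in $F$, it equals $d(G,x)$. Otherwise it equals $r-\delta'$, which is at least $d(G,x)-\delta-\delta'$ by (a). ∎

*Proof of Proposition 2.3.* Put $q=4\sqrt n$ and $\delta=2\tau$. Sketch has four stages.

*Stage 1: filtering.* Sample each point of $C$ independently with probability $p=\min\{1,\Theta(k\log n)/\sqrt n\}$. Query all distances from $C$ to the sample. Let $\mathcal F$ consist of the nonempty sets $G\subseteq C$ with $|G|\le 2k$ for which at most $2p\sqrt n$ sampled points $y$ have $d(G,y)>\delta$.

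A tame set has at most $Z/\tau=\sqrt n$ such points in all of $C$. By the Chernoff bound, w.h.p. $\mathcal F$ contains every tame set, and every member of $\mathcal F$ has at most $q$ such points in $C$. If $\mathcal F$ is empty, return it.

*Stage 2: choosing the sets $G_x$.* Apply Lemma 3.1(a) to every $x\in C$.

*Stage 3: finding the points far from each $G_x$.* Reading the rows of all the sets $G_x$ would be too expensive, so we share work among them. Start with $F_x=\emptyset$ for all $x\in C$. For each $y\in C$, set $A_y=\emptyset$ and go through all $x\in C$ as follows.

- If $|A_y|>q$ or $G_x$ meets $A_y$, do nothing.
- Otherwise, query $d(c,y)$ for all $c\in G_x$. If some $c$ has $d(c,y)\le\delta$, add one such $c$ to $A_y$. If none does, add $y$ to $F_x$.

Every $y\in F_x$ has $d(G_x,y)>\delta$, so $|F_x|\le q$. If $y\notin F_x$, then $G_x$ meets $A_y$ or $|A_y|>q$. Either way, some $a\in A_y$ has $d(G_x,a)\le\delta$, and so $d(G_x,y)\le2\delta$. Each step that makes queries enlarges some $A_y$ or some $F_x$. The stage therefore makes at most $2k|C|(2q+1)$ queries.

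*Stage 4: the family $\mathcal G$.* Apply Lemma 3.1(b) to every $x\in C$, with $F=F_x$ and $\delta'=2\delta$. This gives values $\hat d$ with
$$d(G,y)-6\tau\le\hat d(G,y)\le d(G,y)\qquad(G\in\mathcal F,\ y\in C).$$
Define $F_\theta(G)=\{y\in C:\hat d(G,y)>2\theta\}$. Return the family $\mathcal G$ of all $G\in\mathcal F$ such that $|F_\theta(G)|\le Z/\theta$ for every $\theta\in[\tau,Z]$. It contains all tame sets, since $\hat d\le d$.

Each stage makes $\tilde O(|C|\sqrt n)$ queries.

Now let $x\in V$ and $\theta\in[\tau,Z]$ be given, and assume $\mathcal G\ne\emptyset$. For $G\in\mathcal G$ and $y\in C\setminus F_\theta(G)$, we have $d(G,y)\le2\theta+6\tau\le8\theta$. So Lemma 3.1 applies to $\mathcal G$ with $q=Z/\theta$ and $\delta=\delta'=8\theta$. In part (b) we use the set $F_\theta(G_x)$, which is already known. This takes $O(kZ/\theta)$ queries and has error at most $16\theta$. ∎

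### 3.3 Subroutine: Estimate

*Proof of Proposition 2.4.* Let $g_i=\max\{0,f_i-16\theta_i\}$. Then
$$\max\{0,f-32\theta_i\}\le g_i\le f.$$
Hence $\Delta_i=g_i-g_{i-1}$ satisfies $|\Delta_i|\le\min\{f,64\theta_i\}$. Also, $\sum_xg_L(x)$ is within $32n\theta_L\le\epsilon Z/2$ of $\Phi$.

Let $\eta=\epsilon/(2L)$ and $\Lambda=\Theta(\eta^{-2}k\log(nL))$. For $1\le i\le L$, let $Q_i$ contain each point independently with probability $p_i=\min\{1,\Lambda2^{-i}\}$. Put $Q_0=V$, $Q_{L+1}=\emptyset$ and $X_i=Q_i\cup Q_{i+1}$. The size bounds follow from the Chernoff bound. Estimate returns
$$\sum_{x\in V}g_0(x)+\sum_{i=1}^L\frac1{p_i}\sum_{x\in Q_i}\Delta_i(x),$$
whose expectation is $\sum_xg_L(x)$.

A level with $p_i=1$ has no error. At any other level, the terms have absolute value at most $b=64Z/\Lambda$, and the variance is at most $\sum_x\Delta_i(x)^2/p_i\le b\Phi$. By Bernstein's inequality, the level deviates from its mean by more than $\eta(\Phi+Z)$ with probability at most
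$$2\exp\left(-\frac{\eta^2(\Phi+Z)}{3b}\right)\le2\exp(-\eta^2\Lambda/192).$$
Summing the errors and failure probabilities over the $L$ levels proves the claim. ∎

### 3.4 Asymmetric-kMedian

*Proof of Theorem 1.1.* We first count queries for one guess $Z$ and one of the $\tilde O(1)$ references. By (2), the set $C$ has size $\tilde O(\sigma Z/\tau)=\tilde O(\sigma\sqrt n)$. Step 2 therefore makes $\tilde O(\sigma n)$ queries. Also by (2), only $\tilde O(\sigma Z/\theta_i)$ points have $\sigma\rho(c)>\theta_i$. So level $i$ of step 4 makes
$$|X_i|\cdot\tilde O(\sigma Z/\theta_i)=\tilde O(\sigma n)$$
queries. The total is $\tilde O(n^{1+\gamma})$ w.h.p., and we stop the algorithm if it exceeds this budget.

Next we check the estimates. Let $S$ be a candidate that remains after step 2, and let $T=T(S)$ and $f=d(T,\cdot)$. Proposition 2.2 supplies $f_i$ unless $S$ is top-heavy and $\theta_i\ge\tau$. If $S$ is top-heavy, every $s\in T\setminus C$ has $\pi(s)\in T\cap C$ and $d(\pi(s),s)\le\rho(s)<\tau$. By (1),
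$$d(T,x)\le d(T\cap C,x)\le d(T,x)+\tau.\tag{5}$$
So Proposition 2.3, applied to $T\cap C$, supplies the remaining $f_i$ with $|f_i-f|\le16\theta_i$. All these functions are determined before the sets $X_i$ are drawn. By Proposition 2.4, w.h.p. every completion $T$ is estimated within $\epsilon(\mathrm{cost}(T)+Z)$.

Now let $Z$ be the least power of two that is at least $\max\{1,\mathrm{OPT}\}$, and let $S^*$ be optimal. By Proposition 2.1, $S^*$ is a candidate. Its completion $T^*$ contains $S^*$, so $\mathrm{cost}(T^*)\le\mathrm{OPT}\le Z$.

Suppose $S^*$ is top-heavy. For $\theta\ge\tau$, inequality (5) shows that $d(T^*\cap C,y)>2\theta$ implies $d(T^*,y)>\theta$. This holds for at most $Z/\theta$ points, so $T^*\cap C$ is tame. Thus $S^*$ survives step 2 in every case.

The returned set $T$ has at most $\ell$ points and satisfies
$$(1-\epsilon)\,\mathrm{cost}(T)-\epsilon Z\le(1+\epsilon)\,\mathrm{OPT}+\epsilon Z.$$
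We may assume $\epsilon<1/3$. If $\mathrm{OPT}\ge1$, then $Z<2\,\mathrm{OPT}$ and $\mathrm{cost}(T)\le(1+O(\epsilon))\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $Z=1$ and $\mathrm{cost}(T)<1$, so $\mathrm{cost}(T)=0$. Rescaling $\epsilon$ completes the proof. ∎

**MapReduce.** When $\ell=k\ge2$, every set is top-heavy, $T(S)=S$ and $C=V$, whatever the reference is. Solution-Sample can then be skipped, and for $\theta_i<\tau$ we read the full columns of $X_i$. Each stage of Sketch, and step 4, treats the columns separately once the earlier answers are known. Give $\sqrt n$ columns to each of $\sqrt n$ machines, broadcast the answers after each stage, and run all guesses in parallel. This uses $O(1)$ rounds and $\tilde O(n^{3/2})$ memory per machine. For fixed $k$ and $\epsilon$, it is an $\mathcal{MRC}^0$ algorithm in the sense of [14].

### 3.5 Weighted Samples

We use the skew form of Bollobás's theorem.

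**Theorem 3.2 (Frankl [11]).** *Let $(A_1,B_1),\dots,(A_m,B_m)$ be pairs of sets with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}a$.*

Define the *sensitivity* $\psi(x)$ as the maximum of $d(S,x)/\mathrm{cost}(S)$ over $1\le|S|\le k$, with $0/0=0$.

**Lemma 3.3.** *For every integer $t\ge1$, at most $t^{k+1}$ points have $\psi(x)>2/t$.*

*Proof.* Let $B(S)=\{y:d(S,y)>\mathrm{cost}(S)/t\}$. This set is disjoint from $S$ and has at most $t-1$ points. Go through the sets with $1\le|S|\le k$ in nondecreasing order of cost. Keep $S$ if $B(S)$ meets every set kept so far. By Theorem 3.2, at most $\binom{k+t-1}k\le t^k$ sets are kept. Let $Y$ be the union of $B(S')$ over the kept sets $S'$. Then $|Y|\le t^{k+1}$.

For every $S$ there is a kept set $S'$, possibly $S$ itself, with $\mathrm{cost}(S')\le\mathrm{cost}(S)$ and $S'\cap B(S)=\emptyset$. For $x\notin Y$, inequality (1) gives
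$$d(S,x)\le\frac{\mathrm{cost}(S)}t+d(S',x)\le\frac{2\,\mathrm{cost}(S)}t.\qquad∎$$

*Proof of the upper bound in Theorem 1.3.* For $j\ge2$, apply Lemma 3.3 with $t=\lceil j^{1/(k+1)}\rceil-1\ge j^{1/(k+1)}/2$. It shows that the $j$-th largest sensitivity is at most $4j^{-1/(k+1)}$. This also holds for $j=1$. Hence $\sum_x\psi(x)\le8n^{k/(k+1)}$.

Let $\Lambda=\Theta(\epsilon^{-2}k\log n)$. Sample each $x$ independently with probability $p_x=\min\{1,\Lambda\psi(x)\}$, and give a sampled point weight $1/p_x$. The weighted cost of $S$ has mean $\mathrm{cost}(S)$, and each of its random terms is at most $\mathrm{cost}(S)/\Lambda$. By the Chernoff bound and a union bound, w.h.p. all costs are preserved within a factor $1\pm\epsilon/3$, and the sample has the claimed size. Dividing the weights by $1-\epsilon/3$ gives a $(1+\epsilon)$-coreset. ∎

## 4 Lower Bounds

### 4.1 Queries

For $\ell=2k-1$, choose a uniformly random point whose row is zero, and let all other distances between distinct points be 1. A solution must contain this point, and finding it takes $\Omega(n)$ queries. From now on, assume $\ell\le2k-2$.

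Our instance consists of chains of levels. Every level needs a center. At each level but the last in its chain, one center leaves a block of points unserved. The algorithm must either add a second center at that level or find a hidden center in the next one.

**The base instance.** Let $p=2k-1-\ell$. Since $1\le p\le k\le p(h+1)$, we can form $p$ chains with $k$ levels in total, each having between 1 and $h+1$ levels. For an integer $s\ge2$ and $1\le i\le h+1$, put
$$m_i=s^{h+i-1},\qquad D_i=s^{h+1-i},\qquad\mu=m_iD_i=s^{2h},\qquad\kappa=\lceil\alpha k\rceil+2k+1.$$
Level $i$ of a chain contains the following disjoint sets.

- A set $F_i$ of $m_i$ *sites*, split into $D_i$ classes of equal size. We write $\mathrm{cl}(u)$ for the class of $u$.
- A block $W_i$ of $\kappa m_i$ points.
- Unless the level is the last in its chain, a block $X_{i,a}$ of $\kappa m_i$ points for each class $a$.

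There are at most $3k\kappa s^{2h}$ points. Take the largest $s$ for which this is at most $n$, and add the remaining points to one block $W_1$. Then $s=\Theta(n^{1/(2h)})$.

The base distance $d_0$ from a site $u\in F_i$ is 0 to $W_i$ and to every $X_{i,a}$ with $a\ne\mathrm{cl}(u)$. It is $D_{i+1}$ to every point in a later level of the same chain. All other distances between distinct points equal $D_1$.

**The hidden centers.** Choose a site $c_i\in F_i$ in every level of every chain, uniformly and independently. For each level $i$ that is not last, let $a=\mathrm{cl}(c_i)$ and make two changes.

- Lower the distances from $c_{i+1}$ to $X_{i,a}$ to 0.
- Raise the distances from the sites of class $a$ in $F_i$ to $c_{i+1}$ to $D_1$.

Call the result $d$. The *secret* of level $i$ is the pair $(\mathrm{cl}(c_i),c_{i+1})$. It is uniform over $D_im_{i+1}=s^{2h+1}$ values.

**Lemma 4.1.** *Both $d_0$ and $d$ are quasi-metrics. Under $d$, we have $\mathrm{OPT}\le k\mu$.*

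*Proof.* All distances are at most $D_1$. It therefore suffices to consider distinct $u,v,w$ with $d(u,v)<D_1$ and $d(v,w)<D_1$. Then $u$ and $v$ are sites of one chain, say $u\in F_j$ and $v\in F_i$, with $j<i$ and $d(u,v)=D_{j+1}$. If $w$ is a site, its level exceeds $i$. In particular, $w\ne c_{j+1}$.

If the level of $w$ exceeds $j$, then $d(u,w)=D_{j+1}=d(u,v)$. The only other possibility is that $v=c_{j+1}$ and $w\in X_{j,\mathrm{cl}(c_j)}$. In that case $\mathrm{cl}(u)\ne\mathrm{cl}(c_j)$, because $d(u,v)$ was not raised. Hence $d(u,w)=0$. The same argument without the last case applies to $d_0$.

The $k$ hidden centers serve every block at distance 0. They serve each site of $F_i$ at distance at most $D_i$. So each level contributes at most $\mu$ to their cost. ∎

**Lemma 4.2.** *Let $T$ be an $(\alpha,\ell)$-solution for $d$. Then in some chain, $T$ contains sites $u\in F_i$ and $v\in F_{i+1}$ such that $(\mathrm{cl}(u),v)$ is the secret of level $i$.*

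*Proof.* Every positive distance to a block point at level $i$ is at least $D_i$. If no site of $T$ is at distance 0 to a given block of that level, the block costs at least
$$(\kappa m_i-\ell)D_i\ge(\kappa-2k)\mu>\alpha k\mu.$$
So every block is served at distance 0 by a site of $T$. The blocks $W_i$ force $T$ to contain a site from every level.

There are $k-p$ levels that are not last. If $T$ had two sites in each of them, then $|T|\ge2(k-p)+p=\ell+1$. Hence one such level $i$ has exactly one site $u$ in $T$. The block $X_{i,\mathrm{cl}(u)}$ can then be served only by $c_{i+1}$, and only if $\mathrm{cl}(u)=\mathrm{cl}(c_i)$. ∎

*Proof of Theorem 1.2.* Suppose an algorithm makes at most $Q$ queries. Fix its random bits and run it on $d_0$, obtaining a list of queries and an output $T$.

A given entry differs between $d_0$ and $d$ for at most one value of one secret. So the run on $d$ is identical, except with probability at most $Q/s^{2h+1}$. By Lemma 4.2, the fixed set $T$ is an $(\alpha,\ell)$-solution for $d$ with probability at most $\ell^2/s^{2h+1}$. Averaging over the random bits, the success probability is at most $(Q+\ell^2)/s^{2h+1}$. Therefore
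$$Q\ge s^{2h+1}/2-\ell^2=\Omega(n^{1+1/(2h)}).\qquad∎$$

### 4.2 Weighted Samples

*Proof of the lower bound in Theorem 1.3.* Take points $u_{j,i}$ for $j\in[k]$ and $i\in[q]$, and two more points $z_1,z_2$. For each $a\in[q]^k$, take a block $X_a$ of more than $2\alpha(kq+1)$ points. With $n$ points in total, we can have $q=\Theta(n^{1/(k+1)})$.

The distance from $u_{j,i}$ to $X_a$ is 0 if $a_j\ne i$. The distances from $z_1$ and $z_2$ to every block are 0. All other distances between distinct points are 1. No path through three distinct points has length 0, so the triangle inequality holds.

Let $S_a=\{u_{1,a_1},\dots,u_{k,a_k}\}$. It serves every block except $X_a$ at distance 0. Hence $d(S_a,x)\le d(z_1,x)+d(z_2,x)$ for all $x\notin X_a$. If an $\alpha$-coreset $w$ vanished on $X_a$, we would get
$$|X_a|\le\mathrm{cost}(S_a)\le\sum_xw(x)d(S_a,x)\le\alpha\big(\mathrm{cost}(\{z_1\})+\mathrm{cost}(\{z_2\})\big)=2\alpha(kq+1),$$
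a contradiction. So $w$ is positive somewhere in each of the $q^k$ blocks. ∎

Zero distances are inessential in both lower bounds. Replacing $d(x,y)$ by $n\,d(x,y)+1$ for $x\ne y$ preserves the triangle inequality. It multiplies each cost by $n$ and adds less than $n$, which is absorbed by using $2\alpha$ in the two block constructions.

## 5 Conclusion

With the triangle inequality alone, a near-optimal $k$-median solution can be found from $\tilde O(n^{3/2})$ distances. For fixed $k$, we determined the optimal exponent for every number of extra centers, and showed that $2k-1$ centers are necessary and sufficient for a nearly linear bound. We have not optimized the polynomial dependence on $k$. We also do not know whether the optimal query bounds below $n^{3/2}$ can be attained in a constant number of MapReduce rounds, since Solution-Sample uses $O(k\log n)$ iterations.

## References

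[1] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. *SODA*, 2016.

[2] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.

[3] A. Archer. Inapproximability of the asymmetric facility location and $k$-median problems. Manuscript, 2000.

[4] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. *STOC*, 2003.

[5] S. Chechik, E. Cohen, and H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces: high scalability with tight statistical guarantees. arXiv:1503.08528, 2015.

[6] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.

[7] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *J. ACM*, 2005.

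[8] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Computing classic closeness centrality, at scale. arXiv:1409.0035, 2014.

[9] A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. *KDD*, 2011.

[10] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[11] P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[13] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

[14] H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. *SODA*, 2010.

[15] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

[16] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.

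[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[18] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.

[19] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 1985.

[20] R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 1998.

[21] M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM J. Comput.*, 2004.
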